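# The Global Cost of the Butterfly Relaxation for Convex Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program on a compact set with $m$ affine complementarity pairs, each of size at most $R$. We ask how many convex subproblems are needed to reach its global optimal value at a point that is $\varepsilon$-feasible for the butterfly relaxation with parameters $t\theta'(0)\le r$. If $\theta''(0)<0$ and $\varepsilon$ is small enough, the answer is
$$\exp\Big(\Theta\big(m\min\{1,\ 1-t\theta'(0)/r+R/r\}\big)\Big),$$
up to a factor polynomial in $m$ and $\log(2+r/\varepsilon)$, with constants depending only on $\theta$. The upper bound comes from a random walk on the wings. The lower bound holds for every randomized method that accesses the constraint set through convex subproblems. For $t=r$ and $\theta(x)=x/(1+x)$, we extend the Brakensiek–Guruswami bound for 0/1 programs with an integrality tolerance to complementarity pairs of unknown sizes, with no loss in the base.

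**Keywords:** MPCC; butterfly relaxation; global optimization; oracle complexity.

## 1. Mathematical programs with complementarity constraints

We study the problem
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad 0\le G(x)\perp H(x)\ge0, \tag{MPCC}$$
where $G,H:\mathbb R^n\to\mathbb R^m$. The set $X$ collects the ordinary constraints and the inequalities $G,H\ge0$. Bilevel programs with a linear or convex quadratic lower level lead to this form. Even with convex data, the feasible set is a union of up to $2^m$ convex branches.

Relaxation methods [5, 8, 9, 12] are usually ranked by the stationarity of their limit points. For the butterfly relaxation of Dussault, Haddou and Migot [5, 11], under MPCC-LICQ, limits of KKT points are A-stationary when $t\theta'(0)\le r$ and M-stationary when $t=o(r)$. The experiments in [11] also tune the competing relaxations to have similar areas. This suggests a global question.

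> *How much of the combinatorial difficulty does the area of the wings remove, as a function of $t$ and $r$?*

The closest result we know concerns 0/1 programs. Let $E\subset[0,1]$ be a finite union of intervals containing $0$ and $1$. Given a linear program with a solution in $\{0,1\}^m$, Brakensiek and Guruswami [2] find a solution in $E^m$ in randomized time $(2-|E|)^m$, up to polynomial factors. Their method extends Schöning's walk [13]. We borrow from them the flips guided by convex duality and the multiplicative potential. Related flips appear in the feasibility pump [4]. For linear complementarity constraints, there are also exact global methods [6] and randomized branch methods aimed at B-stationarity [7].

The analysis in [2] uses that the two values of a variable are known. In (MPCC), the sizes $G_i+H_i$ at a solution are unknown and may span many scales. We overcome this with an identity specific to the butterfly and a rule that slows down frequently flipped pairs. Our lower bound exploits the same variety of sizes.

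Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 compares relaxations.

## 2. Butterfly relaxation schemes

We make two assumptions throughout.

1. $X$ is compact and convex, $f$ is convex and $C^1$, and $G,H$ are affine and nonnegative on $X$. Problem (MPCC) has a global minimizer $x^*$, and a positive number $D\ge f(x^*)-\min_Xf$ is known.
2. $\theta:[0,\infty)\to[0,1]$ is $C^2$, increasing and concave, with $\theta(0)=0<\theta'(0)$. The parameters $t,r>0$ satisfy $c:=t\theta'(0)/r\le1$.

Put $\psi(a)=t\theta(a/r)$. We keep the positivity constraints unrelaxed, so the butterfly replaces each complementarity condition by
$$(H_i-\psi(G_i))\,(G_i-\psi(H_i))\le0 .$$
Since $\psi(a)\le a$, the inequality $H_i\le\psi(G_i)$ implies $\psi(H_i)\le G_i$, and symmetrically. The relaxed set is therefore the union of the two convex *wings* $0\le H_i\le\psi(G_i)$ and $0\le G_i\le\psi(H_i)$.

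**Definition 1.** A point $x\in X$ is *$\varepsilon$-matching* if $f(x)\le f(x^*)$ and
$$\min\{H_i(x)-\psi(G_i(x)),\ G_i(x)-\psi(H_i(x))\}\le\varepsilon\quad\text{for all } i. \tag{1}$$

Such a point has $\min(G_i,H_i)\le t+\varepsilon$. Hence accumulation points of matching points, as $t,\varepsilon\downarrow0$, solve (MPCC) globally.

**Definition 2.** A *call* submits a convex function $\varphi:\mathbb R^n\to\mathbb R$. It returns a minimizer $\bar x$ of $\varphi$ on $X$ and a vector $v\in\partial\varphi(\bar x)$ with $v^T(x-\bar x)\ge0$ on $X$. A *method* accesses $X$ only through calls, and must work whichever valid answers it receives.

Calls include linear optimization, projection, separation and all penalized convex subproblems.

**Theorem 1.** *Consider the instances with $G_i+H_i\le R$ on $X$ for all $i$, and let*
$$\Gamma=\min\{1,\ 1-c+R/r\}.$$
*There are constants $C_1,C_2>0$, depending only on $\theta$, with the following properties.*

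*(a) For every $\varepsilon>0$, a randomized method finds an $\varepsilon$-matching point with probability at least $1/2$ in*
$$O\big(m^2\log(2+r/\varepsilon)\big)\,e^{C_2m\Gamma}$$
*calls. A deterministic method finds one with $O(m\log(2+R/\varepsilon))$ times as many calls.*

*(b) If $\theta''(0)<0$ and $\varepsilon\le C_1R\Gamma$, every method that succeeds with probability at least $1/2$ on all these instances needs at least $\frac13e^{C_1m\Gamma}-1$ calls in the worst case. This holds even when $f=0$ and $X$ is a polytope.*

Thus the regime $t=o(r)$, which gives M-stationarity, has an exponent of order $m$ however small $R$ is. On the boundary $t\theta'(0)=r$, the exponent has order $m\min\{1,R/r\}$.

For the usual choice of $\theta$, we obtain an explicit bound on that boundary which involves no $R$.

**Theorem 2.** *Let $\theta(x)=x/(1+x)$ and $t=r$. Put*
$$w_i=G_i(x^*)+H_i(x^*),\qquad \delta_r(w)=\frac{w}{2r+\sqrt{w^2+4r^2}} .$$
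*Algorithm 1 below makes $O(m^2\log(2+r/\varepsilon))$ calls and returns an $\varepsilon$-matching point with probability at least*
$$\frac12\prod_{i=1}^m\frac1{1+\delta_r(w_i)}\ \ge\ \frac12\exp\Big(-\frac1{4r}\sum_iw_i\Big).$$

This butterfly is the set $\{G,H\ge0:\ GH\le r|G-H|\}$, and $\delta_r(w)$ is exactly the fraction of the segment $\{G,H\ge 0:\ G+H=w\}$ lying outside it. Each pair therefore costs a factor of two minus the fraction covered by the wings, measured at that pair's own unknown size.

## 3. A random walk on the wings

### 3.1 Subproblems

The function $\theta'(0)/\theta(x)-1/x$ has a finite limit at $0$ and is at most $\theta'(0)/\theta(1)$ for $x\ge1$. So it is bounded above by $1/a_\theta$ for some $a_\theta\in(0,1]$. With $\rho=a_\theta r$, this reads
$$\psi(a)\ge\psi_0(a):=\frac{c\rho a}{\rho+a}\qquad(a\ge0).$$
For $\theta(x)=x/(1+x)$ we take $\rho=r$, so that $\psi_0=\psi$. Extend $\psi_0$ by $ca$ for $a<0$.

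For $s\in\{\pm1\}^m$, let $(U_i,V_i)=(G_i,H_i)$ if $s_i=1$, and $(U_i,V_i)=(H_i,G_i)$ otherwise. Put $F_i=V_i-\psi_0(U_i)$. The subproblem at $s$ minimizes over $X$ the convex function
$$P_s(x)=f(x)+\frac{2D}{\varepsilon}\max\Big\{0,\ F_1(x)-\frac\varepsilon2,\dots,F_m(x)-\frac\varepsilon2\Big\}.$$
If $P_s(x)\le f(x^*)$, the maximum is at most $\varepsilon/2$, and so $x$ is $\varepsilon$-matching.

Let $(\bar x,v)$ be the answer to this call. By the subdifferential formula for a maximum, there is $\mu\ge0$ with
$$v=\nabla f(\bar x)+\sum_i\mu_i\nabla F_i(\bar x),\qquad P_s(\bar x)=f(\bar x)+\sum_i\mu_i\big(F_i(\bar x)-\varepsilon/2\big).$$
With $\gamma_i=\rho/(\rho+U_i(\bar x))$, the linearization of $F_i$ at $\bar x$ is
$$L_i=V_i-c\gamma_i^2U_i-c\rho(1-\gamma_i)^2 .$$
We view $L_i$ as a function of $z=(G,H)\in\mathbb R^{2m}$. Let $z^*=(G(x^*),H(x^*))$. Convexity of $f$ and the inequality $v^T(x^*-\bar x)\ge0$ give
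$$P_s(\bar x)\le f(x^*)+\sum_i\mu_i\big(L_i(z^*)-\varepsilon/2\big). \tag{2}$$

A *cut* at $s$ is any pair $(\mu,\gamma)\in\mathbb R^m_+\times[0,1]^m$. We say that it *removes* $z$ if
$$\sum_i\mu_i\big(L_i(z)-\varepsilon/4\big)\le0 .$$
By (2), if the cut produced by a call removes $z^*$, then $P_s(\bar x)\le f(x^*)$. A cut with $\mu=0$ removes every point.

### 3.2 The algorithm

Set
$$\chi=\frac{2-c}{c},\qquad \eta=\min\Big\{\frac27,\ \max\Big\{\chi-1,\frac1{7m}\Big\}\Big\},\qquad q=1+\eta,\qquad \sigma=\frac{\varepsilon}{8\rho}.$$
Let $\ell$ be the least nonnegative integer with $q^\ell\sigma\ge1$, and let
$$N=m(\ell+1)+1=O\big(m^2\log(2+r/\varepsilon)\big).$$

> **Algorithm 1.**
>
> **Data:** $\theta,t,r,\varepsilon,D$.
>
> Draw $s$ uniformly from $\{\pm1\}^m$ and set $k_1=\dots=k_m=0$.
>
> **Repeat $N$ times:**
> 1. Minimize $P_s$ on $X$, obtaining $\bar x$ and a cut $(\mu,\gamma)$. If $\mu=0$, leave the loop.
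> 2. Draw $i$ with probability proportional to $q^{-k_i}\xi_i$, where $\xi_i=(1+\gamma_i^2)\mu_i$.
> 3. Set $s_i:=-s_i$ and $k_i:=k_i+1$.
>
> **Return** the point $\bar x$ with the smallest recorded value $P_s(\bar x)$.

The weights $q^{-k_i}$ let each pair pass through all scales, in the spirit of rescaling methods for linear programming [3].

### 3.3 Two lemmas

For a complementary pair of size $w=G+H$, define $\beta\in(0,1]$ and $A\ge0$ by
$$\frac w\rho=\frac1\beta-\beta,\qquad A=\frac1\beta-1 .$$
Then $1-\beta=\beta A$ and $2/(1+\beta)=1+\delta_\rho(w)$. Call a sign *right* for this pair if $V=0$, and *wrong* otherwise. If $w=0$, both signs are right.

**Lemma 1.** *For every $\gamma\in[0,1]$ we have $L\le c\rho(1+\gamma^2)\,u$, where $u=-\beta A$ for a right sign and $u=\chi A$ for a wrong sign.*

*Proof.* Expanding both sides verifies the identities
$$\gamma^2\Big(\frac1\beta-\beta\Big)+(1-\gamma)^2=(1+\gamma^2)\beta A+\frac{(\gamma-\beta)^2}\beta ,$$
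$$\Big(\frac1\beta-\beta\Big)-(1-\gamma)^2=(1+\gamma^2)A-\frac{(\gamma-\beta)^2}\beta .$$
For a right sign, $L$ equals $-c\rho$ times the first left-hand side. For a wrong sign, $L$ equals $c\rho$ times the second left-hand side, plus $(1-c)w$. Finally, $w=\rho(1+\beta)A\le2\rho(1+\gamma^2)A$ and $c+2(1-c)=c\chi$. ∎

**Lemma 2.** *Let $0<\lambda\le1$ and $x_j=x_0(1+\lambda)^j$, with $x_0\ge A$. Then every initial product of the numbers*
$$(1-\beta x_j)_+\,\big(1+(1+\lambda)x_j\big),\qquad j=0,1,\dots,$$
*is at most $e^\lambda$.*

*Proof.* We may assume $x_0>0$. For $x\ge A$ we have
$$(1-\beta x)(1+x)=1-\beta x(x-A),\qquad 1-\beta x\le\beta .$$
Hence the $j$th number is at most $1+\beta x_j(A+\lambda-x_j)_+$. If $x_0\ge A+\lambda$, we are done.

Otherwise, let $J$ be the last index with $x_J<A+\lambda$, and put $y=x_J-A\in[0,\lambda)$. Since $\lambda\sum_{j<J}x_j=x_J-x_0\le y\le1$,
$$\sum_j\beta x_j(A+\lambda-x_j)_+\le\beta y+\beta(A+y)(\lambda-y)\le\beta(A+1)\lambda=\lambda .$$
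The claim follows from $1+a\le e^a$. ∎

### 3.4 Convergence theorem

**Proposition 3.** *Let $z$ be complementary, with sizes $w_1,\dots,w_m$. Run the walk of Algorithm 1 with arbitrary cuts, which may depend on the past. Then one of the cuts removes $z$ with probability at least*
$$p(z)=\max\Big\{2^{-m},\ \frac12e^{-8(1-c)m}\prod_i\frac1{1+\delta_\rho(w_i)}\Big\}.$$

*Proof.* With probability at least $2^{-m}$, all initial signs are right. Then $L_i(z)\le0$ for all $i$, and the first cut removes $z$. This settles the case $c<7/8$, where the first term of the maximum is the larger.

Assume now $c\ge7/8$. Then $q\ge\chi$ and $\lambda:=q^2-1<1$. Fix the initial signs, and let $u_i(s_i)$ be the number $u$ of Lemma 1 for pair $i$.

Define a process $\Phi$ starting at $1$. When pair $i$ is flipped from sign $s_i$ with counter $k_i$, multiply $\Phi$ by
$$\big[1+q^{k_i}(u_i(s_i)-\sigma)\big]_+ . \tag{3}$$
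Freeze $\Phi$ as soon as a cut removes $z$.

*Step 1: $\Phi$ is a submartingale.* Suppose the current cut does not remove $z$. Lemma 1 and $\xi_i\le2\mu_i$ give
$$\sum_i\xi_iu_i\ge\frac1{c\rho}\sum_i\mu_iL_i(z)>\frac{\varepsilon}{4c\rho}\sum_i\mu_i\ge\sigma\sum_i\xi_i .$$
The conditional mean of (3) is therefore at least
$$1+\frac{\sum_i\xi_i(u_i-\sigma)}{\sum_iq^{-k_i}\xi_i}\ge1 .$$

*Step 2: $\Phi$ is bounded.* A pair with $w_i=0$ contributes only factors at most $1$. For any other pair, the signs alternate between right and wrong. A flip from the right sign with counter $k$ contributes at most $(1-\beta_ix)_+$, where $x=A_iq^k$. The next flip of that pair contributes at most $1+\chi qx\le1+(1+\lambda)x$.

Group the flips of the pair in this way. An unmatched last factor is at most $1$. By Lemma 2, a pair that starts right contributes at most $e^\lambda$ at any time. A pair that starts wrong has one additional factor, which is at most $1+\chi A_i\le q/\beta_i$. Hence
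$$\Phi\le M:=(qe^\lambda)^m\prod_{i\text{ initially wrong}}\beta_i^{-1}.$$

*Step 3: $\Phi$ ends at $0$ unless $z$ is removed.* After $N$ flips, some pair has been flipped at least $\ell+2$ times. One of its flips with counters $\ell$ and $\ell+1$ starts from a right sign. For that flip $u_i\le0$ and $q^{k_i}\sigma\ge1$, so (3) vanishes.

The three steps give $1\le\mathbb E\,\Phi_{\rm final}\le M\cdot\mathbb P(z\text{ is removed})$. Averaging $1/M$ over the initial signs yields
$$\mathbb P(z\text{ is removed})\ge(qe^\lambda)^{-m}\prod_i\frac{1+\beta_i}2 .$$
Finally,
$$\ln q+\lambda\le\eta(3+\eta)\le\tfrac72\eta\le\max\{8(1-c),\ 1/(2m)\},$$
so $(qe^\lambda)^m\le2e^{8(1-c)m}$. ∎

*Proof of Theorem 2.* Apply Proposition 3 to $z^*$ with $c=1$ and $\rho=r$. Then use (2) and $\delta_r(w)\le w/(4r)$. ∎

*Proof of Theorem 1(a).* Take $C_2=\max\{8,1/(4a_\theta)\}$. Every complementary $z$ with sizes at most $R$ has $p(z)\ge p:=\frac12e^{-C_2m\Gamma}$. Run Algorithm 1 independently $\lceil1/p\rceil$ times and keep the smallest recorded value. This proves the randomized bound.

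For the deterministic bound we use an elimination argument of centerpoint type, as in [1]. Let $S$ initially consist of the complementary points whose coordinates are multiples of $\varepsilon/4$ in $[0,R]$. Then $|S|\le(1+8R/\varepsilon)^m$.

Whenever $S\neq\emptyset$, there is an $s$ at which *every* cut removes at least $p|S|/N$ points of $S$. Otherwise, choose at each $s$ a cut that removes fewer, and run the walk with these cuts. It always removes fewer than $p|S|$ points, whereas Proposition 3 says that it removes at least $p|S|$ on average.

Solve the subproblem at such an $s$, delete the removed points from $S$, and repeat. The set $S$ is empty after at most $1+(N/p)\,m\ln(1+8R/\varepsilon)$ calls. One of these calls removes the point $\tilde z$ obtained by rounding $z^*$ down to the grid. Since $|L_i(z^*)-L_i(\tilde z)|\le\varepsilon/4$, inequality (2) gives $P_s(\bar x)\le f(x^*)$ at that call. The point with the smallest recorded value is therefore $\varepsilon$-matching. ∎

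The deterministic method may need exponential work between calls. Algorithm 1 only samples an index from the multipliers.

## 4. Lower bounds

We use the classical device of hiding a vertex outside a known convex body. The body is a zonoid trimmed region in the sense of Koshevoy and Mosler [10]. The link between depth and oracle complexity is developed in [1].

In this section $x=(G,H)\in\mathbb R^{2m}$ and $f=0$.

**Lemma 4.** *Let $P$ be the uniform distribution on a finite set $\mathcal T$, let $z(\tau)$ be a complementary point for each $\tau\in\mathcal T$, and let $0<p\le1$. Suppose that no point of the polytope*
$$K=\{\mathbb E_Q\,z(\tau):\ Q\text{ is a probability on }\mathcal T,\ Q\le P/p\}$$
*satisfies (1). Then every method making at most $\nu$ calls has success probability at most $(\nu+1)p$ on one of the instances $X_\tau=\operatorname{conv}(K\cup\{z(\tau)\})$.*

*Proof.* A linear inequality valid on $K$ is violated by $z(\tau)$ with probability less than $p$. Otherwise, conditioning $P$ on the violation would give a distribution $Q\le P/p$ whose mean lies in $K$ and violates the inequality.

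For each $\varphi$, fix an answer $(\bar x,v)$ that is valid for $K$. It is also valid for $X_\tau$ whenever $v^T(z(\tau)-\bar x)\ge0$. Let the oracle for $X_\tau$ return it in that case.

Fix the random choices of the method, and run it with the answers for $K$. This produces at most $\nu$ inequalities valid on $K$. If there is an output and it lies outside $K$, add one more inequality separating it from $K$.

Suppose that $z(\tau)$ satisfies all these inequalities. Then the run on $X_\tau$ is identical. Its output, if any, either lies in $K$ and violates (1), or lies outside $X_\tau$. So the method succeeds for at most a fraction $(\nu+1)p$ of the indices $\tau$. Averaging over the random choices completes the proof. ∎

Let $\Delta(a)=1-\psi(a)/a\in[0,1]$. By concavity of $\psi$, this function is nondecreasing. Let $h_2$ denote the binary entropy in bits.

**Proposition 5.** *Suppose that a method makes at most $\nu$ calls and succeeds with probability at least $1/2$ on every instance with $f=0$ and $X$ a polytope on which all $G_i+H_i\le R$.*

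*(i) If $\Delta:=\Delta(R/20)>0$ and $\varepsilon<R\Delta/40$, then $\nu+1\ge\frac13e^{m\Delta/63}$.*

*(ii) If $\alpha<1/2$ and $t+\varepsilon<\alpha R$, then $\nu+1\ge\frac12\,2^{(1-h_2(\alpha))m}$.*

*Proof.* (i) Let $d=\lceil20/\Delta\rceil$, so that $20\le d\le21/\Delta$, and let $B=\lfloor m/d\rfloor$. If $B=0$, the claimed bound is below $1$, so assume $B\ge1$.

Take $\mathcal T=\{1,\dots,d\}^B$ and $p=e^{-B/3}$. Index $Bd$ of the pairs by $(b,j)$, with $b\le B$ and $j\le d$, and define $z(\tau)$ by
$$G_{b,j}=\frac Rd(\tau_b-j)_+,\qquad H_{b,j}=\frac Rd(j-\tau_b)_+ .$$
The remaining pairs are zero.

Let $Q\le P/p$. Its entropy is at least $B(\ln d-1/3)$. By subadditivity, some $\tau_b$ has entropy at least $\ln d-1/3$. Choose an integer $j\in\{1,\dots,d\}$ nearest to $\mathbb E_Q\tau_b$, and let $(\bar G,\bar H)$ be the mean of pair $(b,j)$ under $Q$. Then
$$|\bar G-\bar H|\le\frac R{2d},\qquad \bar G+\bar H=\frac Rd\,\mathbb E_Q|\tau_b-j| .$$

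Apply Gibbs' inequality with the weights $e^{-10|k-j|/d}$, $k\in\mathbb Z$. Their sum is at most $1+d/5\le d/4$, so
$$\ln d-\frac13\le\frac{10}d\,\mathbb E_Q|\tau_b-j|+\ln\frac d4 .$$
Since $\ln4-1/3>1$, we obtain $\bar G+\bar H\ge R/10$. Thus $a=\max(\bar G,\bar H)$ is at least $R/20$. For this pair, both terms of the minimum in (1) are at least
$$a-\frac R{2d}-\psi(a)=a\Delta(a)-\frac R{2d}\ge\frac{R\Delta}{20}-\frac{R\Delta}{40}>\varepsilon .$$
Lemma 4 now gives $\nu+1\ge\frac12e^{B/3}$. The claim follows from $B\ge m\Delta/21-1$.

(ii) Take $\mathcal T=\{0,1\}^m$, $(G_i,H_i)=(R\tau_i,R(1-\tau_i))$ and $p=2^{-(1-h_2(\alpha))m}$. Any $Q\le P/p$ has at least $h_2(\alpha)m$ bits of entropy. So some $i$ has $\alpha\le Q(\tau_i=1)\le1-\alpha$. Both mean coordinates of that pair are at least $\alpha R$. Since $\psi\le t$, condition (1) fails, and Lemma 4 applies. ∎

The variable sizes in (i) produce an exponent linear in the gap between the wings. For comparison, the exponent $1-h_2(\alpha)$ of the 0/1 construction vanishes quadratically as $\alpha\to1/2$.

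*Proof of Theorem 1(b).* The function $g(x)=1-\theta(x)/(x\theta'(0))$ is nondecreasing, and $g(x)/x\to-\theta''(0)/(2\theta'(0))>0$ as $x\downarrow0$. Hence $g(x)\ge b_\theta\min\{1,x\}$ for some $b_\theta\in(0,1]$. Since $\Delta(a)=1-c\,(1-g(a/r))$,
$$\Delta(R/20)\ge\max\{1-c,\ g(R/(20r))\}\ge b_\theta\Gamma/40 .$$
Apply Proposition 5(i), with $C_1=b_\theta/2520$. ∎

## 5. Comparison between relaxations

Theorem 2 transfers to the two other relaxations tested in [11], with exact feasibility.

**Corollary 6.** *Suppose that $G_i+H_i\le R$ on $X$ for all $i$, and let $0<T<R/2$. With probability at least $1/2$,*
$$O\big(m^2\log(m+1)\,(2-2T/R)^m\big)$$
*calls yield a point $x\in X$ with $f(x)\le f(x^*)$ and $\min(G_i,H_i)\le T$ for all $i$. This point is feasible for the Kanzow–Schwartz relaxation with parameter $T$ and for the Scholtes relaxation with parameter $T(R-T)$.*

*Proof.* Apply Theorem 2 with
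$$\varepsilon=\frac T{2m},\qquad T'=T-\varepsilon,\qquad r=\frac{T'(R-T')}{R-2T'} .$$
Then $\psi(R-T')=T'$, and $r=T'+T'^2/(R-2T')\le T(m+1)$. Moreover,
$$\prod_i(1+\delta_r(w_i))\le(1+\delta_r(R))^m=(2-2T'/R)^m\le\sqrt e\,(2-2T/R)^m .$$
Independent repetition gives the stated number of calls.

At an $\varepsilon$-matching point, each pair can be ordered as $(U,V)$ with $V\le\psi(U)+\varepsilon$. If $V>T$, then $U<R-T'$ and so $V\le T'+\varepsilon=T$, a contradiction. Thus $V\le T$, and $UV\le V(R-V)\le T(R-T)$. ∎

For linear data with $H=1-G$, this recovers the bound of [2] for $E=[0,T]\cup[1-T,1]$.

The proof of Theorem 2 attains the 0/1 rate at every size with a single flipping rule. This rests on the two inequalities of Lemma 1 with $c=1$, where $\beta$ is the ratio $V/U$ on the wing boundary at size $w$. These inequalities single out one wing shape.

**Proposition 7.** *Let $\psi$ be any nondecreasing $C^1$ function on $(0,\infty)$ with $0<\psi(a)<a$. Put $w(a)=a+\psi(a)$ and $\beta(a)=\psi(a)/a$, and let $T_b$ be the tangent to $\psi$ at $b$. Suppose that for each $b>0$ there is $\omega_b>0$ such that, for all $a>0$,*
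$$T_b(w(a))\ge\omega_b\,(1-\beta(a)),\qquad w(a)-T_b(0)\le\omega_b\,(1/\beta(a)-1).$$
*Then $\psi(a)=ra/(r+a)$ for some $r>0$.*

*Proof.* At $a=b$, the left-hand sides equal $\psi(1+\psi')$ and $b(1+\psi')$. The two inequalities therefore force $\omega_b(1-\beta)=\psi(1+\psi')$ at $b$.

The first inequality is thus tight at $a=b$, and differentiating it in $a$ gives $\psi'(1+\psi')+\omega_b\beta'=0$. Substituting $\beta'=(\psi'-\beta)/b$ yields $\psi'=\beta^2$. Hence $1/\psi(a)-1/a$ is constant, and the constant is positive because $\psi(a)<a$. ∎

## 6. Conclusions and perspectives

For convex data, $\theta''(0)<0$ and a small tolerance, the number of convex subproblems needed to match the global optimum inside the butterfly has an exponent of order $m\min\{1,\,1-t\theta'(0)/r+R/r\}$. The exponent thus depends on the distance to the boundary case $t\theta'(0)=r$ of the convergence theory, and on the size of the pairs relative to $r$.

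Two questions remain open.

- **The exact base.** For $\theta(x)=x/(1+x)$, $t=r\ll R$ and $\varepsilon\le r$, Theorem 2 gives the base $2-2r/R+O(r^2/R^2)$. Proposition 5(ii) gives the lower bound $2-O\big((r/R)\log(R/r)\big)$.
- **Derandomization.** We do not know whether the bound of Theorem 2 can be attained deterministically with polynomial work between calls.

## References

1. A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.* 27, 2017.
2. J. Brakensiek and V. Guruswami. Bridging between 0/1 and linear programming via random walks. *STOC*, 2019. arXiv:1904.04860.
3. S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Program.* 153, 2015.
4. S. S. Dey, A. Iroume, M. Molinaro and D. Salvagnin. Improving the randomization step in feasibility pump. arXiv:1609.08121, 2016.
5. J.-P. Dussault, M. Haddou and T. Migot. The new butterfly relaxation method for mathematical programs with complementarity constraints. Optimization Online, version of August 2018.
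6. J. Hu, J. E. Mitchell, J.-S. Pang, K. P. Bennett and G. Kunapuli. On the global solution of linear programs with linear complementarity constraints. *SIAM J. Optim.* 19, 2008.
7. Z. Hu, X. Liu, S. Zeng and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888, 2026.
8. A. Kadrani, J.-P. Dussault and A. Benchakroun. A new regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.* 20, 2009.
9. C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM J. Optim.* 23, 2013.
10. G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.* 25, 1997.
11. T. Migot, with J.-P. Dussault and M. Haddou. A new relaxation method for mathematical program with complementarity constraint. INFORMS Annual Meeting, Nashville, 2016.
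12. S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.* 11, 2001.
13. U. Schöning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. *FOCS*, 1999.
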